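# Limits of Censoring in Kernel-based Subspace Tracking: The Exact Growth Exponent at Large Rank and Low Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kernel-based subspace trackers save computations by *censoring*, that is, by ignoring each datum that the current subspace fits to within a threshold. This paper determines how many data the best randomized tracker must leave uncensored. The stream is fixed in advance and consists of $N$ lifted vectors in the unit ball, each within distance $\sigma$ of an unknown rank-$r$ subspace. The threshold is $\rho\sigma^2$ for a constant $\rho>1$. Both $r$ and $1/\sigma$ are subpolynomial in $N$, and $r$ exceeds every power of $\ln N$. For $r\sigma^2=o(\ln N)$ and trackers of rank $r+\beta\ln N$, the minimax expected number of uncensored data is $N^{\alpha+o(1)}$, where $\alpha=\min\{1/2,(1-\beta\rho\theta/2)_+\}$ and $\theta>0$ solves $1-\theta=e^{-\rho\theta}$. Thus a rank-$r$ tracker needs about $\sqrt N$ updates, while $2\ln N/(\rho\theta)$ spare features are asymptotically necessary and sufficient to end polynomial growth. The exponent is also found for $r\sigma^2$ of order $\ln N$. The lower bound holds for i.i.d. data under the linear kernel, and under the Gaussian kernel when $\sigma\le1/r$. In the same regime, deterministic trackers can be forced to censor nothing.

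## I. Introduction

Low-rank approximation of lifted data lets fast linear methods stand in for kernel machines. For streaming data, Sheikholeslami, Berberidis and Giannakis [1] obtain such an approximation by tracking a subspace of the feature space. Their algorithm, OK-FEB, adapts the censoring idea of [2]: the subspace is updated only when the least-squares (LS) fitting error of the new datum reaches a threshold $\epsilon$. The number $\check N$ of uncensored data counts the updates, as well as the support vectors offered to the budget maintenance module. It also bounds the number of data whose features miss the tolerance. The complexity analysis of [1] treats $\check N$ as a parameter, and it is noted there that the support set may keep growing. This leaves open how small $\check N$ can be made by *any* update rule.

Bounds are known when the rank is generous. Under the approximate linear dependence rule, the rank increases with every retained datum, and the resulting dictionary has been studied in [3], [4]. A similar rule appears in lifelong learning [5]. Closest to the present question, Cao, Liu and Vempala [6] keep the rank below $2r$ and make $\tilde{\mathcal O}(r)$ updates, provided that the threshold exceeds the squared noise level by a factor of order $r$. Offline, the largest squared distance of $N$ points to a rank-$r$ subspace can be approximated within $\mathcal O(\ln N)$ by semidefinite rounding [7]; see [8], [9] for $\ell_p$ versions and their hardness. Randomized online principal component analysis (PCA) [10] and randomized proper learning [11] respect the hypothesis class, but they observe every datum. One-sided feedback causes square-root growth in apple tasting [12], where the learner predicts labels and has no rank constraint. To the best of our knowledge, the growth of $\check N$ under a rank constraint and a constant threshold-to-noise ratio has not been determined.

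The present work finds its minimax exponent in a large-rank, low-noise regime, specified in Section II. For $r\sigma^2=o(\ln N)$, the exponent remains $1/2$ until the number of spare features reaches $\ln N/(\rho\theta)$. It then falls linearly, and vanishes at twice that number.

Section III develops an offline rounding step, and Section IV gives two trackers that together attain the exponent. Section V gives the matching lower bound, which is the main contribution. It allows unlimited memory and computation, so no choice of budget, step size or removal rule can avoid it. Section VI combines the bounds and treats the Gaussian kernel.

## II. Preliminaries and Problem Statement

Let $\kappa$ be a kernel with feature map $\phi$ into a real Hilbert space $\mathcal H$, and write $\phi_n:=\phi(x_n)$. With $P_U$ denoting the orthogonal projector onto a subspace $U$, the LS fitting error is
$$\ell(\phi,U):=\|\phi-P_U\phi\|^2 .$$

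Before time $n$, a *tracker of rank* $k$ selects a subspace $U_n$ with $\dim U_n\le k$, and a region
$$\mathcal R_n\supseteq\{\phi:\ \ell(\phi,U_n)\ge\epsilon\}.\tag{1}$$
Datum $n$ is *uncensored* if $\phi_n\in\mathcal R_n$, and is discarded otherwise. The selection may depend on $n$, on private randomness, and on all earlier uncensored data and their arrival times. The kernel and the parameters $N,r,\sigma,\epsilon$ are known to the tracker.

The data follow the generative model of [1], with bounded noise.

**(A1)** *The stream is chosen independently of the tracker's randomness, $\|\phi_n\|\le1$, and some subspace $V$ with $\dim V\le r\le k$ has $\ell(\phi_n,V)\le\sigma^2$ for all $n\le N$. The threshold is $\epsilon=\rho\sigma^2\le1$ with $\rho>1$.*

With $\check N$ denoting the number of uncensored data, the quantity of interest is
$$M:=\sup_{\text{kernels}}\ \inf_{\text{trackers}}\ \sup_{\text{streams obeying (A1)}}\mathbb E[\check N].$$
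Its growth will be determined under two further assumptions.

**(A2)** *As $N\to\infty$ with $\rho$ fixed, $r=N^{o(1)}$, $1/\sigma=N^{o(1)}$, and $\ln r/\ln\ln N\to\infty$.*

**(A3)** *The ratios $(k-r)/\ln N$ and $r\sigma^2/\ln N$ have finite limits $\beta$ and $\zeta$, respectively.*

For instance, $r=\lceil e^{\sqrt{\ln N}}\rceil$ and $\sigma=1/r$ qualify, with $\zeta=0$.

The function $\rho_\vartheta:=-\ln(1-\vartheta)/\vartheta$ increases from $1$ to $\infty$ on $0<\vartheta<1$. Let $\theta$ be the point where it equals $\rho$, so that $1-\theta=e^{-\rho\theta}$, and define
$$J:=\frac12\max_{0\le\vartheta\le\theta}\big\{\rho\zeta\vartheta+(\zeta-\beta)\ln(1-\vartheta)\big\},\qquad \alpha:=\min\Big\{\frac12,\ (1-J)_+\Big\}.\tag{2}$$
The goal is to prove that $1+M=N^{\alpha+o(1)}$.

**Remark 1.** OK-FEB with a fixed threshold is a tracker in this sense. Its regularized fitting error is at least $\ell(\phi_n,U_n)$, which is why (1) is an inclusion. Thresholds computed from the errors of censored data, such as the moving average in the experiments of [1], are outside the model. The trackers constructed below use equality in (1).

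## III. Offline Rounding to a Low-rank Subspace

As in [7], [8], [10], a rank-$r$ projector will be relaxed to an operator $0\preceq X\preceq I$ of trace at most $r$. This section converts $X$ into a random subspace whose failure probability decays exponentially in the number of spare dimensions. The first result selects the directions to be discarded.

Fix an integer $q\ge1$, and let $\|\cdot\|_q$ denote the $L^q$ norm of a random variable. Set
$$f(n):=\|\chi^2_n\|_q=\prod_{j=0}^{q-1}(n+2j)^{1/q},\qquad c_q:=(2q)^{1/q}.$$
For $n\ge1$, it holds that
$$f(n)\ge f(n-1)+1,\qquad f(n+1)\le c_qf(n).\tag{3}$$
The first inequality is superadditivity of the geometric mean. The second follows from $(f(n+1)/f(n))^q\le\prod_{l=n}^{n+2q-2}(l+1)/l\le2q$.

**Proposition 1.** *Let $d\ge1$ be an integer, and let the matrix $0\preceq Z\preceq I$ have $\operatorname{tr}Z\ge c_qf(d)$. There is a random $d$-dimensional subspace $W$ such that $\big\|\,\|P_W\phi\|^2\big\|_q\le\phi^\top Z\phi$ for every $\phi$.*

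*Proof:* Let $z_1\ge z_2\ge\cdots$ be the eigenvalues of $Z$, padded with zeros, and let $e_j$ be its eigenvectors. Start from the state $(i,n,h)=(1,d,1)$. While $n>0$, apply one of two moves:

- *Take:* if $h\le z_i$, go to $(i+1,\,n-1,\,h)$.
- *Mix:* if $h>z_i$, go to $(i,\,n+1,\,hf(n)/f(n+1))$.

Every state satisfies
$$z_i\le c_qh,\qquad \sum_{j\ge i}z_j\ge c_qhf(n).$$
Indeed, both inequalities hold initially. A take lowers the sum by at most $c_qh$, and by (3) it lowers $c_qhf(n)$ by at least as much. A mix preserves $hf(n)$, and divides $h>z_i$ by at most $c_q$.

In particular, $z_i>0$ whenever $n>0$. Since $f$ is unbounded, every run of mixes is finite. The number of takes is at most the size of $Z$, so a state with $n=0$ is reached.

Working backward, we attach to each state a random $n$-dimensional $W\subseteq\operatorname{span}\{e_j:j\ge i\}$ with
$$\big\|\,\|P_W\phi\|^2\big\|_q\le\frac1h\sum_{j\ge i}z_j\langle\phi,e_j\rangle^2\quad\text{for all }\phi.\tag{4}$$
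The last state receives $W=\{0\}$. For any other state, let $W'$ be the subspace attached to its successor.

If the move is a take, set $W=\operatorname{span}\{e_i\}\oplus W'$. Then (4) follows from the triangle inequality and $z_i\ge h$.

If the move is a mix, let $W$ be a uniformly random hyperplane of $W'$. This multiplies $\|P_{W'}\phi\|^2$ by an independent $\mathrm{Beta}(n/2,1/2)$ variable. Such a factor turns $\chi^2_{n+1}$ into $\chi^2_n$, so its $L^q$ norm is $f(n)/f(n+1)$, and (4) follows again.

At the first state, (4) is the claim. ∎

**Proposition 2.** *Fix $\vartheta\in(0,1)$. Let $0\preceq X\preceq I$ have finite rank and $\operatorname{tr}X\le k-a$, where $a\ge0$. There is a random subspace $U\subseteq\operatorname{range}X$ with $\dim U\le k$ such that, for every $\phi$,*
$$\Pr\big\{\ell(\phi,U)>\rho_\vartheta\langle\phi,(I-X)\phi\rangle\big\}\le C_\vartheta\,k\,(1-\vartheta)^{a/2},\tag{5}$$
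*where $C_\vartheta$ depends only on $\vartheta$.*

*Proof:* Let $F$ be spanned by the eigenvectors of $X$ with eigenvalue above $1-1/\rho_\vartheta$. On $F^\perp$ we have $I\preceq\rho_\vartheta(I-X)$. Hence $U=F$ never fails when $\dim F\le k$.

Otherwise, put $d:=\dim F-k$ and $t:=\rho_\vartheta(d+a)$, and note that $d\le k\rho_\vartheta/(\rho_\vartheta-1)$. For integers $q\ge0$, define $p_q:=(2q+1)\,\mathbb E[(\chi_d^2)^q]/t^q$. The average of $p_q$ under the Poisson law of mean $\vartheta t/2$ is
$$e^{-\vartheta t/2}\,\mathbb E\big[(1+\vartheta\chi_d^2)e^{\vartheta\chi_d^2/2}\big]=\Big(1+\frac{\vartheta d}{1-\vartheta}\Big)(1-\vartheta)^{a/2}.$$
Thus some $p_q$ is at most the right side of (5). We may assume $p_q<1$, since otherwise (5) is trivial. Then $q\ge1$, and $\tau:=c_qf(d)/(d+a)$ satisfies $(\tau/\rho_\vartheta)^q\le p_q<1$.

The restriction $Y$ of $I-X$ to $F$ has $Y\preceq I/\rho_\vartheta$ and $\operatorname{tr}Y\ge d+a$. Proposition 1 therefore applies to $Z=\tau Y$. Let $U$ be the orthogonal complement in $F$ of the resulting $W$. The event in (5) implies $\|P_W\phi\|^2>\rho_\vartheta\langle P_F\phi,YP_F\phi\rangle$. By Markov's inequality, this has probability at most $(\tau/\rho_\vartheta)^q\le p_q$. ∎

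## IV. Online Subspace Tracking with Censoring

Both trackers of this section work in the span of the uncensored data, so they can be run with kernel evaluations alone. Each maintains a distribution $\mu$ over subspaces. It draws a subspace from $\mu$ at the start, and keeps it until a datum is uncensored. It then updates $\mu$ and draws afresh.

### A. Counting the updates

Given $p>0$, call an uncensored datum $\phi$ *informative* if the distribution in force at its arrival has $\mu\{U:\ell(\phi,U)\ge\epsilon\}>p$.

**Proposition 3.** *If every run on a fixed stream has at most $N_I$ informative data, then $\mathbb E[\check N]\le2N_I+4pN+2$.*

*Proof:* An epoch begins with a draw, and ends at the next uncensored datum or at the end of the stream. Call it *wasted* if it ends within $1/(2p)$ steps at an uncensored datum that is not informative. Given the past, a union bound shows that an epoch is wasted with probability at most $1/2$. The expected number of epochs is therefore at most twice the expected number of those not wasted. Each of the latter ends at an informative datum, lasts more than $1/(2p)$ steps, or is the final epoch. There are at most $N_I+2pN+1$ of them. ∎

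### B. Tracking with spare features

The first tracker uses the projected gradient step of [13]. Let $\Pi$ be the Hilbert–Schmidt projection onto $\{0\preceq X\preceq I,\ \operatorname{tr}X\le r\}$. It only lowers the eigenvalues of a positive semidefinite operator, so it does not enlarge the range. Choose $0<\vartheta<\theta$ and $0<\delta\le\rho/\rho_\vartheta-1$, and set
$$\nu:=(\rho/\rho_\vartheta-1-\delta)\sigma^2\in[0,1),\qquad a:=k-r+\nu r .$$

> **Algorithm 1: Tracking by rounding**
>
> **Initialize** $X=0$ and $U=\{0\}$.
>
> **For** each uncensored $\phi$:
> 1. If $\langle\phi,(I-X)\phi\rangle\ge(1+\delta)\sigma^2$, set $X\leftarrow\Pi(X+\delta\sigma^2\phi\phi^\top)$.
> 2. Draw a new $U$ by applying Proposition 2 to $(1-\nu)X$.

**Proposition 4.** *Under (A1), Algorithm 1 has rank at most $k$, and*
$$\mathbb E[\check N]\le\frac{2r}{\delta^2\sigma^4}+4C_\vartheta\,kN(1-\vartheta)^{a/2}+2 .$$

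*Proof:* When the condition in line 1 holds, (A1) gives $\langle\phi,(P_V-X)\phi\rangle\ge\delta\sigma^2$. The update then reduces $\|X-P_V\|_{HS}^2$ by at least $2\delta^2\sigma^4-\delta^2\sigma^4$. This quantity starts at no more than $r$, so $X$ is updated at most $r/(\delta^2\sigma^4)$ times.

When the condition fails,
$$\rho_\vartheta\langle\phi,(I-(1-\nu)X)\phi\rangle<\rho_\vartheta\big((1+\delta)\sigma^2+\nu\big)=\epsilon .$$
Since $(1-\nu)\operatorname{tr}X\le k-a$, Proposition 2 shows that such a datum is not informative for $p=C_\vartheta k(1-\vartheta)^{a/2}$. Proposition 3 completes the proof. ∎

### C. Tracking without spare features

The second tracker applies randomized weighted majority [14] to a growing pool of hypotheses. A hypothesis is a pair $(H,T)$, where $H$ is spanned by uncensored data and $T:\mathbb R^r\to H$ is a linear contraction. Put $\gamma:=(\sqrt\rho-1)\sigma/2$. For each $H$, fix a $\gamma$-net $\mathcal N(H)$ of these contractions in operator norm. By the volumetric bound, $(3/\gamma)^{r\dim H}$ elements suffice.

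> **Algorithm 2: Tracking by sampling**
>
> **Initialize** the pool with $(\{0\},0)$ of weight 1, and set $U=\{0\}$.
>
> **For** each uncensored $\phi$:
> 1. Delete every $(H,T)$ with $\ell(\phi,\operatorname{range}T)\ge\epsilon$. Share half of its weight equally among the children $(H^+,T')$, where $H^+:=H+\operatorname{span}\{\phi\}$ and $T'\in\mathcal N(H^+)$.
> 2. Draw a hypothesis in proportion to its weight, and set $U=\operatorname{range}T$.

**Proposition 5.** *Under (A1), Algorithm 2 has rank at most $r$, and $\mathbb E[\check N]\le8\sqrt{\Lambda N}+2$ with $\Lambda:=2r^3\gamma^{-4}\ln(3/\gamma)$.*

*Proof:* Choose $T_V:\mathbb R^r\to\mathcal H$ with $T_VT_V^\top=P_V$, and call $(H,T)$ *faithful* if $\|T-P_HT_V\|\le\gamma$. The initial hypothesis is faithful, and every deleted hypothesis has a faithful child. Follow one such line of descent.

Suppose that $\phi$ deletes a faithful $(H,T)$. The identity
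$$\phi-P_HP_V\phi=P_{H^+}(\phi-P_V\phi)+(P_{H^+}-P_H)P_V\phi$$
yields
$$\sqrt\rho\,\sigma\le\|\phi-TT_V^\top\phi\|\le\gamma+\sigma+\|(P_{H^+}-P_H)P_V\| .$$
The last norm is thus at least $\gamma$, so passing to $H^+$ raises $\operatorname{tr}(P_HP_V)$ by at least $\gamma^2$. This trace never exceeds $r$. Hence the line undergoes at most $r/\gamma^2$ deletions, and $\dim H\le r/\gamma^2$ along it. Its current member always has weight at least $e^{-\Lambda}$.

The total weight never increases, and each informative datum multiplies it by at most $1-p/2$. Thus $N_I\le2\Lambda/p$. Apply Proposition 3 with $p=\sqrt{\Lambda/N}$. ∎

**Remark 2.** Suppose that Algorithm 2 could process every datum, censored or not. If $p_n$ is the probability that the error at time $n$ reaches $\epsilon$, the same weights give $\prod_n(1-p_n/2)\ge e^{-\Lambda}$. Hence $\sum_np_n\le2\Lambda$, which is $N^{o(1)}$ under (A2). The polynomial growth established next is therefore caused by discarding the censored data.

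## V. Lower Bounds on the Number of Uncensored Data

### A. Randomized trackers

The aim is a stream on which every subspace fails often, while each failure says little about $V$. Consider a distribution $\mathbb P_0$ of lifted data in the unit ball, and a finite family $\{V_z\}$ of subspaces of dimension at most $r$. Say that $\phi$ *excludes* $z$ if $\ell(\phi,V_z)>\sigma^2$. Three conditions are needed.

**C1.** *Almost every $\phi$ excludes at most a fraction $p$ of the labels $z$.*

**C2.** *Each $z$ is excluded with probability at most $1/2$.*

**C3.** *Every $U$ with $\dim U\le k$ has $\mathbb P_0\{\ell(\phi,U)\ge\epsilon\}\ge\pi$.*

Let $\mathbb P_z$ be $\mathbb P_0$ conditioned on not excluding $z$. An i.i.d. stream from $\mathbb P_z$ obeys (A1).

**Proposition 6.** *Under C1–C3, for every tracker there is a $z$ such that the i.i.d. stream from $\mathbb P_z$ gives $\mathbb E[\check N]\ge m/4$, where $m:=\lfloor\min\{1/(12p),\,\pi N\}\rfloor$.*

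*Proof:* Draw $z$ uniformly, and independently draw a reference stream $\phi_n^0\sim\mathbb P_0$. Also draw substitutes $\phi_n'\sim\mathbb P_z$. Let $\phi_n:=\phi_n'$ if $\phi_n^0$ excludes $z$, and $\phi_n:=\phi_n^0$ otherwise. Given $z$, the $\phi_n$ are i.i.d. from $\mathbb P_z$.

Run the tracker on both streams with the same randomness, and let $\mathcal R_n$ be its regions in the reference run. The two runs agree until the first occurrence of an event
$$D_n:=\{\phi_n^0\text{ excludes }z\}\cap\{\phi_n^0\in\mathcal R_n\text{ or }\phi_n'\in\mathcal R_n\}.$$
The reference run is independent of $z$, and C2 gives $\mathbb P_z\le2\mathbb P_0$. By C1, the probability of $D_n$ given the past of the reference run is at most $3p\,\mathbb P_0(\mathcal R_n)$.

Stop at the $m$-th uncensored datum of the reference run, or at time $N$ if there is none. Up to that time, $\sum_n\mathbb P_0(\mathcal R_n)$ has expectation at most $m$. The runs therefore differ with probability at most $3pm\le1/4$.

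By C3, the reference count stochastically dominates a binomial $(N,\pi)$ variable, whose median is at least $\lfloor\pi N\rfloor$. It thus reaches $m$ with probability at least $1/2$. Hence $\Pr\{\check N\ge m\}\ge1/4$, and averaging over $z$ finishes the proof. ∎

**Proposition 7.** *Let the parameters obey (A1)–(A3), and fix $\eta>0$. For all large $N$, there are an integer $d=\Theta(\ln N)$, a distribution $\mathbb P_0$ on $\mathbb R^{k+d}$, and subspaces $\{V_z\}$ that satisfy C1–C3 with*
$$p=N^{-1/2+\eta},\qquad\pi=N^{-\max\{1/2,\,J\}-\eta}.$$
*Moreover, $\|\phi\|^2\le\min\{1,\,r\sigma^2/d\}$ almost surely.*

*Proof:* See the Appendix. ∎

In the construction, the label $z$ has about $\frac12\log_2N$ bits, and data vectors encode functions of $z$. Most data exclude no label. If the tracker's discarded directions are spread over many labels, these data fail it at the Gaussian large-deviation rate $N^{-J}$. To do better, it must concentrate on a particular label. It then fails, at rate about $N^{-1/2}$, on data that exclude little more than that label.

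### B. Deterministic trackers

Without randomization, far more spare features are needed. The second half of the next statement uses the eigenvalue truncation of [6].

**Proposition 8.** *Let $\varsigma:=(k+1-r)/(k+1)$. If $\varsigma<1/\rho$ and $\ln N<(k+1)(1/\rho-\varsigma)^2$, every deterministic tracker for the linear kernel on $\mathbb R^{k+1}$ has $\check N=N$ on some stream obeying (A1). If $\varsigma>1/\rho$, then for every kernel some deterministic tracker has $\check N\le r/((\rho\varsigma-1)^2\sigma^4)$ under (A1).*

*Proof:* For the first claim, let $\phi_n$ be a vector of squared norm $\epsilon$ orthogonal to $U_n$. No datum is censored, and the stream can be computed in advance. For a uniformly random $r$-dimensional $V$, the ratio $\ell(\phi_n,V)/\epsilon$ is the squared length of a random projection of a unit vector. By [15, Lemma 2.2], it exceeds $1/\rho$ with probability at most
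$$\exp\big(-\tfrac{k+1}2\,\mathrm{KL}(\varsigma\,\|\,1/\rho)\big)\le\exp\big(-(k+1)(1/\rho-\varsigma)^2\big).$$
Here KL is the binary relative entropy, and the last step is Pinsker's inequality. A union bound provides a $V$ as in (A1).

For the second claim, update $X$ as in line 1 of Algorithm 1 with $\delta=\rho\varsigma-1$, and let $U$ be its top-$k$ eigenspace. The remaining eigenvalues are at most $r/(k+1)$, so $\langle\phi,(I-X)\phi\rangle\ge\varsigma\,\ell(\phi,U)$. Every uncensored datum thus updates $X$, and these updates were counted in the proof of Proposition 4. ∎

Under (A2)–(A3) we have $\varsigma\to0$ and $k/\ln N\to\infty$, so the first case applies.

## VI. The Growth Exponent

**Proposition 9 (main result).** *Under (A1)–(A3),*
$$\lim_{N\to\infty}\frac{\ln(1+M)}{\ln N}=\min\Big\{\frac12,\ (1-J)_+\Big\},$$
*with $J$ given by (2). The lower bound already holds for i.i.d. streams under the linear kernel. If $\sigma\le1/r$, it also holds for i.i.d. streams under the Gaussian kernel of any bandwidth. In both cases the input dimension is $r+\mathcal O(\ln N)$.*

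*Proof:* By (A2), $\Lambda=N^{o(1)}$, so Proposition 5 gives $M\le N^{1/2+o(1)}$. In Proposition 4, $a/\ln N\to\beta+(\rho/\rho_\vartheta-1-\delta)\zeta$. Moreover,
$$-\ln(1-\vartheta)\,\big[\beta+(\rho/\rho_\vartheta-1)\zeta\big]=\rho\zeta\vartheta+(\zeta-\beta)\ln(1-\vartheta).$$
Taking $\vartheta$ close to a maximizer in (2), and then $\delta$ small, gives $M\le N^{(1-J)_++o(1)}$. Propositions 6 and 7, with $\eta$ arbitrarily small, give the matching lower bound for the linear kernel.

For the Gaussian kernel, rescale so that $\kappa(x,x')=e^{-\|x-x'\|^2/2}$. Its feature map is
$$\phi(x)=e^{-\|x\|^2/2}\big(1,\ x,\ x^{\otimes2}/\sqrt{2!},\ \ldots\big).$$
Fix $\delta>0$, and draw $x$ from the distribution of Proposition 7 for model rank $r-1$, squared noise level $\sigma^2/(1+\delta)$, and threshold $(1+\delta)\epsilon$. Since $\sigma\le1/r$, we have $\|x\|^2\le\sigma/d$.

Let $V_z':=\mathbb R\oplus V_z$ occupy the components of degree zero and one. For any subspace $U$, let $U'$ be its projection onto the degree-one component. Then
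$$\ell(\phi(x),V_z')\le\ell(x,V_z)+\tfrac12\|x\|^4,\qquad \ell(\phi(x),U)\ge e^{-\|x\|^2}\ell(x,U').$$
As $\|x\|^4=o(\sigma^2)$, conditions C1–C3 pass to the lifted data with the original $r,\sigma,\epsilon$. The resulting exponent is (2) with $(1+\delta)^2\rho$ in place of $\rho$. It is continuous in $\rho$, so letting $\delta\to0$ completes the proof. ∎

Two cases have simple forms. With no spare features, $J=\frac\zeta2(\rho-1-\ln\rho)$. With $\zeta=0$, we have $J=\beta\rho\theta/2$. Writing $\beta_*:=2/(\rho\theta)$, the latter case reads
$$\alpha=\begin{cases}1/2,&\beta\le\beta_*/2,\\ 1-\beta/\beta_*,&\beta_*/2\le\beta\le\beta_*,\\ 0,&\beta\ge\beta_*.\end{cases}$$
Table I evaluates this threshold, together with the deterministic one of Proposition 8.

**Table I.** Spare features $k-r$ needed for $N^{o(1)}$ uncensored data, to leading order, under (A1)–(A2) with $r\sigma^2=o(\ln N)$.

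| $\rho$ | $\theta$ | Randomized | Deterministic |
|---|---|---|---|
| 1.5 | 0.583 | $2.288\ln N$ | $2r$ |
| 2 | 0.797 | $1.255\ln N$ | $r$ |
| 4 | 0.980 | $0.510\ln N$ | $r/3$ |

## VII. Concluding Remarks

The minimax number of uncensored data was determined up to subpolynomial factors, for large rank and small bounded noise. When $r\sigma^2=o(\ln N)$, no tracker whose rank equals that of the model can guarantee fewer than $N^{1/2-o(1)}$ uncensored data, whatever constant multiple of the noise level is used as threshold. A logarithmic number of spare features, combined with randomization, removes this obstacle.

The result concerns updates and fitting failures rather than memory, since an uncensored datum need not be stored. Three questions remain: the exponent for $r$ only polylogarithmic in $N$, the size of the subpolynomial factors, and a polynomial-time counterpart of Algorithm 2, whose pool of hypotheses is exponentially large.

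## VIII. Appendix

*Proof of Proposition 7:* The split into a Gaussian-like case and a decodable case is modeled on the hardness proofs of [8], [9]. Decoding a label from a fixed partial assignment, as in Step 6, is an idea from direct-product testing [16]. No theorem of those works is used. Throughout, $N$ is large.

**Step 1: Dimensions.** For $u>0$, put
$$\vartheta(u):=1-\frac{u}{\rho(u+\beta)},\qquad \Gamma(u):=\frac12\big[\rho(u+\beta)\vartheta(u)+u\ln(1-\vartheta(u))\big].$$
We claim that some $u>0$ satisfies
$$u+\beta>\zeta,\qquad\Gamma(u)\le J+\eta/2.\tag{6}$$
If $\beta=\zeta=0$, then $\Gamma(u)$ is proportional to $u$, and any small $u$ works. Otherwise, note that $\rho(1-\theta)<1$, because $-\ln(1-\theta)<\theta/(1-\theta)$. Let $s_*:=\beta/(1-\rho(1-\theta))$.

- If $\zeta\le s_*$, take $u_0=s_*-\beta$. Then $\vartheta(u_0)=\theta$ and $\Gamma(u_0)=\beta\rho\theta/2$, which is the value that $\vartheta=\theta$ gives in (2).
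- If $\zeta>s_*$, take $u_0=\zeta-\beta$. Then $0<\vartheta(u_0)<\theta$, and $\Gamma(u_0)$ is the value that $\vartheta(u_0)$ gives in (2).

In both cases $\Gamma(u_0)\le J$, so any $u$ slightly above $u_0$ satisfies (6).

Set $d:=\lceil u\ln N\rceil$ and $s:=d+k-r$. Then $r\sigma^2\le s$, and $s/d\to c_0:=1+\beta/u$. With $h(t):=t-\ln(1+t)$, we also have $\Gamma(u)=\frac u2h(\rho c_0-1)$.

**Step 2: The subspaces.** Let $A:=\lceil\frac12\log_2N\rceil$ and $[A]:=\{1,\ldots,A\}$. Fix a constant $0<\delta\le1/(8\rho c_0)$, which will be taken small in terms of $\eta,\rho,\beta,u$. Define
$$\lambda^2:=\frac{\delta^3}{4\rho c_0^2},\qquad g:=\frac{\lambda^4}{4\rho^2},\qquad K:=\frac{2\sqrt\rho}{\lambda},\qquad L:=\Big\lceil\frac{\delta A}{\log_2(1/g)}\Big\rceil .$$
Since $A/L$ is bounded, we can choose an integer $c$, and then an integer $b>c$, both independent of $N$, such that
$$2^{A+L}(1-\delta)^{cL/K}\le\frac{g^L}2,\qquad\frac{2^{c+1}\rho c}{b}\le\frac{\lambda^2}{16}.\tag{7}$$

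The labels are the strings $z\in\{0,1\}^A$. For a tuple $S$ of indices in $[A]$, repetitions allowed, and a bit pattern $y$ of the same length, let $\mathbf 1_{S,y}(z)$ be the indicator of $z_S=y$. Let $\mathcal G$ be the span of these functions for $S\in[A]^b$. It contains the indicators for shorter tuples, and $\dim\mathcal G\le(2A)^b$. Give $\mathcal G$ the inner product with reproducing kernel
$$G(z,z'):=\mathbb E_S\sum_y\mathbf 1_{S,y}(z)\mathbf 1_{S,y}(z'),$$
where $S$ is uniform on $[A]^b$. Then $G(z,z)=1$. Expanding any $v\in\mathcal G$ in the functions $G(\cdot,z)$ shows that
$$\mathbb E_S\sum_y\langle v,\mathbf 1_{S,y}\rangle^2=\|v\|^2.\tag{8}$$
Taking $v=\mathbf 1_{S,y}$ and keeping one term gives $\|\mathbf 1_{S,y}\|^2\le A^b$.

By (A2), $s\dim\mathcal G\le r$. We may thus identify $\mathbb R^{k+d}=\mathbb R^{r+s}$ with $\mathcal G^s\oplus\mathcal E$, where $\dim\mathcal E\le r$. For a vector $\psi$, let $\psi(z)\in\mathbb R^s$ be the value at $z$ of its $\mathcal G^s$ component, and define
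$$V_z:=\{\psi:\ \psi(z)=0\}.$$
Since $G(z,z)=1$, we have $\dim V_z=r$ and $\ell(\psi,V_z)=\|\psi(z)\|^2$.

**Step 3: The distribution.** Let $\phi=\sigma\psi$, where $\psi$ is of one of three equally likely types. All discrete choices below are uniform and independent, and $e_1,\ldots,e_s$ is the standard basis of $\mathbb R^s$.

*Type I.* Draw $S\in[A]^b$, $j\le s$, and one sign $\xi_y$ per pattern. Set $\psi=\sum_y\xi_y\mathbf 1_{S,y}e_j$.

*Type II.* Draw $S\in[A]^b$, a subset $\mathcal Y\subseteq\{0,1\}^b$, and independent standard Gaussian vectors $\omega_y\in\mathbb R^s$ for $y\in\mathcal Y$ and $\omega_{\mathcal E}\in\mathcal E$. If
$$\|\omega_y\|^2\le(1+\delta)s\ \text{ for all }y\in\mathcal Y,\qquad\|\omega_{\mathcal E}\|^2\le(1+\delta)r,\tag{9}$$
set
$$\psi=\frac1{\sqrt{(1+2\delta)s}}\Big(\sum_{y\in\mathcal Y}\mathbf 1_{S,y}\,\omega_y+\omega_{\mathcal E}\Big).$$
Otherwise, set $\psi=0$.

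*Type III.* Draw $j\le s$, a tuple $R\in[A]^{b-c}$, a pattern $y_0\in\{0,1\}^{b-c}$, a label $z^\circ$, and tuples $T_1,\ldots,T_L\in[A]^c$. Call the $T_l$ *dispersed* if every subset of $[A]$ of size at least $\delta A$ is missed by at most $L/K$ of them. In that case, set
$$\psi=\frac KL\sum_{l=1}^L\mathbf 1_{(R,T_l),\,(y_0,\,z^\circ_{T_l})}\,e_j .$$
Otherwise, set $\psi=0$. By a union bound and (7), the tuples fail to be dispersed with probability at most $g^L/2$.

In all three types, the $\mathcal G^s$ component has squared norm $\mathcal O(A^b)=o(r/s)$. The $\mathcal E$ component has squared norm at most $\frac{1+\delta}{1+2\delta}\frac rs$. Hence $\|\phi\|^2\le r\sigma^2/s$, which gives the stated norm bound.

Types I and II have $\|\psi(z)\|\le1$ for all $z$, so they exclude no label. This proves C2. For Type III, suppose that $z$ and $z^\circ$ differ in at least $\delta A$ positions. Only the $T_l$ that miss those positions contribute to $\psi(z)$, so again $\|\psi(z)\|\le1$. The excluded fraction is therefore at most $2^{-(1-H_2(\delta))A}$, with $H_2$ the binary entropy. This proves C1 for small $\delta$.

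**Step 4: A dichotomy.** To prove C3, fix $U$ and a $d$-dimensional $W\subseteq U^\perp$. Say that $\psi$ is *caught* if $\|P_W\psi\|^2\ge\rho$, which implies $\ell(\sigma\psi,U)\ge\epsilon$.

Each Type I vector has probability $N^{-o(1)}$, so we may assume that none is caught. Averaging over the signs then gives
$$\sum_y\|P_W(\mathbf 1_{S,y}e_j)\|^2\le\rho\tag{10}$$
for all $j$ and $S$. This also holds for shorter tuples, since a sign function of fewer bits is again of Type I.

Define $B_{S,y}:\mathbb R^s\to W$ by $B_{S,y}\,\omega:=P_W(\mathbf 1_{S,y}\,\omega)$, and let $B_{\mathcal E}$ be the restriction of $P_W$ to $\mathcal E$. By (8),
$$\mathbb E_S\sum_y\|B_{S,y}\|_F^2+\|B_{\mathcal E}\|_F^2=d.\tag{11}$$
Call $(S,y)$ *light* if $\|B_{S,y}\|_F^2\le\delta^2d$. Step 5 treats the case in which some $S$ satisfies
$$\sum_{y:\,(S,y)\text{ light}}\|B_{S,y}\|_F^2+\|B_{\mathcal E}\|_F^2\ge(1-\delta)d,\tag{12}$$
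and Step 6 treats the remaining case.

**Step 5: The diffuse case.** With probability $N^{-o(1)}$, the datum is of Type II, uses an $S$ satisfying (12), and has $\mathcal Y$ equal to its set of light patterns. Condition on this choice. Stack the Gaussian vectors into $\omega$, and the corresponding maps into $B$. Then $\psi$ is caught whenever (9) holds and
$$\|B\omega\|^2\ge\rho(1+2\delta)s.\tag{13}$$

Let $\gamma_1,\ldots,\gamma_d$ be the eigenvalues of $BB^\top$, so that $\sum_i\gamma_i\ge(1-\delta)d$. Define $t$ and $\tau$ by
$$1+t=\frac{\rho(1+2\delta)s}{(1-\delta)^2d},\qquad\tau=t\Big(\frac{d}{\sum_i\gamma_i^2}\Big)^{1/2}.$$
By the Cauchy–Schwarz inequality, $\tau\le t/(1-\delta)\le4\rho c_0$. Let $\mathbb P$ be the standard Gaussian law of $\omega$, and let $\mathbb Q$ be the centered Gaussian law with covariance $I+\tau B^\top B$. Three facts hold under $\mathbb Q$.

(i) The mean of $\|B\omega\|^2$ is
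$$\sum_i\gamma_i+\tau\sum_i\gamma_i^2\ge(1+t)\sum_i\gamma_i\ge\frac{\rho(1+2\delta)s}{1-\delta}.$$
Its second moment is at most three times its squared mean. By the Paley–Zygmund inequality, (13) has probability at least $\delta^2/3$.

(ii) For light $y$, the mean of $\|\omega_y\|^2$ is $s+\tau\|B_{S,y}\|_F^2\le(1+\delta/2)s$. Its variance is $2\|I+\tau B_{S,y}^\top B_{S,y}\|_F^2\le4s+4t^2d$. Likewise, $\|\omega_{\mathcal E}\|^2$ has mean at most $r+\tau d$ and variance at most $4r+4t^2d$. By Chebyshev's inequality, (9) has probability $1-o(1)$.

(iii) The variable $\ln(d\mathbb Q/d\mathbb P)$ has mean $\frac12\sum_ih(\tau\gamma_i)$ and variance $\frac12\sum_i(\tau\gamma_i)^2=t^2d/2$. Since $v\mapsto h(\sqrt v)$ is concave, the mean is at most $\frac d2h(t)$. Thus $\ln(d\mathbb Q/d\mathbb P)\le\frac d2h(t)+\delta d$ with probability $1-o(1)$.

The three events hold together with $\mathbb Q$-probability at least $\delta^2/4$. Changing measure gives
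$$\mathbb P\{\text{(9) and (13)}\}\ge\frac{\delta^2}4\exp\Big(-\frac d2h(t)-\delta d\Big).$$
As $N\to\infty$ and then $\delta\to0$, the ratio $(\frac d2h(t)+\delta d)/\ln N$ tends to $\Gamma(u)$. By (6), for small $\delta$ the datum is caught with probability at least $N^{-J-\eta}$.

**Step 6: The concentrated case.** If (12) fails for every $S$, the pairs that are not light contribute at least $\delta d$ to (11). Hence $\mathbb E_S\sum_y\|B_{S,y}\|_F^4\ge\delta^3d^2$. Now $\|B_{S,y}\|_F^4\le s\sum_j\|B_{S,y}e_j\|^4$. So, for some $j$, the vectors $v_{S,y}:=P_W(\mathbf 1_{S,y}e_j)$ satisfy
$$\mathbb E_S\sum_y\|v_{S,y}\|^4\ge\delta^3d^2/s^2\ge2\rho\lambda^2 .$$
Call $(S,y)$ *heavy* if $\|v_{S,y}\|\ge\lambda$. By (10), $\max_y\|v_{S,y}\|^2$ is at most $\rho$ and has mean at least $2\lambda^2$. The expected number of heavy patterns for a random $S$ is therefore at least $\lambda^2/\rho$.

Write $S=(R,T)$ and $y=(y_0,w)$, where $T$ and $w$ have length $c$. Call a heavy pair *isolated* if
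$$\sum_{w'\ne w}\|v_{S,(y_0,w')}\|\le\lambda/4.\tag{14}$$
Apply a uniformly random permutation to the $b$ positions of a heavy pair, which leaves its indicator function unchanged. Any other pattern then agrees with $y$ on the first $b-c$ positions with probability at most $c/b$. By (10) and Markov's inequality, with probability at least $1/2$ the squares of the terms in (14) sum to at most $2\rho c/b$. In that event, (14) follows from the Cauchy–Schwarz inequality and (7). As the law of $S$ is permutation invariant, the expected number of isolated patterns is at least $\lambda^2/(2\rho)$.

Since $v_{R,y_0}=\sum_{w'}v_{S,(y_0,w')}$, every isolated pair satisfies
$$\|v_{S,y}-v_{R,y_0}\|\le\lambda/4,\qquad\|v_{R,y_0}\|\ge3\lambda/4.\tag{15}$$
By (10), each $R$ has at most $2\rho/\lambda^2$ patterns $y_0$ with the second property. By (14), each $(R,y_0,T)$ has at most one isolated completion $w$. Hence we can fix $(R,y_0)$ so that a fraction at least $g$ of the tuples $T$ have an isolated completion. Call these tuples *good*.

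Define a label $z^\circ$ by letting $z^\circ_i$ be a bit $o$ that maximizes $\|v_{(R,i),(y_0,o)}\|$. Let $T$ be good with completion $w$, and let $i$ be its $l$-th entry. Then
$$v_{(R,i),(y_0,o)}=\sum_{w':\,w'_l=o}v_{(R,T),(y_0,w')} .$$
By (14), this vector has norm at least $3\lambda/4$ if $o=w_l$, and at most $\lambda/4$ otherwise. Thus $w=z^\circ_T$ for every good $T$.

Consider a Type III vector with this choice of $j,R,y_0,z^\circ$, whose tuples are dispersed and all good. By (15),
$$\|P_W\psi\|\ge K\big(\|v_{R,y_0}\|-\lambda/4\big)\ge K\lambda/2=\sqrt\rho,$$
so it is caught. Such vectors have total probability at least
$$\frac{1}{3s(2A)^b\,2^A}\cdot\frac{g^L}{2}=N^{-(1+\delta)/2-o(1)}.$$
For small $\delta$ this exceeds $N^{-1/2-\eta}$, which completes the proof of C3. ∎

## References

[1] F. Sheikholeslami, D. Berberidis, and G. B. Giannakis, "Large-scale kernel-based feature extraction via low-rank subspace tracking on a budget," *IEEE Trans. Signal Process.*, 2018; arXiv:1601.07947.

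[2] D. Berberidis, V. Kekatos, and G. B. Giannakis, "Online censoring for large-scale regressions with application to streaming big data," *IEEE Trans. Signal Process.*, 2016.

[3] Y. Engel, S. Mannor, and R. Meir, "The kernel recursive least-squares algorithm," *IEEE Trans. Signal Process.*, 2004.

[4] Y. Sun, F. Gomez, and J. Schmidhuber, "On the size of the online kernel sparsification dictionary," *Proc. ICML*, 2012.

[5] M.-F. Balcan, A. Blum, and S. Vempala, "Efficient representations for lifelong learning and autoencoding," *Proc. COLT*, 2015.

[6] X. Cao, W. Liu, and S. Vempala, "Provable lifelong learning of representations," *Proc. AISTATS*, 2022; arXiv:2110.14098.

[7] K. Varadarajan, S. Venkatesh, Y. Ye, and J. Zhang, "Approximating the radii of point sets," *SIAM J. Comput.*, 2007.

[8] A. Deshpande, M. Tulsiani, and N. K. Vishnoi, "Algorithms and hardness for subspace approximation," *Proc. SODA*, 2011; arXiv:0912.1403.

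[9] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu, "Bypassing UGC from some optimal geometric inapproximability results," *ACM Trans. Algorithms*, 2016.

[10] M. K. Warmuth and D. Kuzmin, "Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension," *J. Mach. Learn. Res.*, 2008.

[11] Z. Chase and I. Mehalel, "Optimal randomized proper online learning," arXiv:2609.21445, 2026.

[12] D. P. Helmbold, N. Littlestone, and P. M. Long, "Apple tasting," *Inf. Comput.*, 2000.

[13] R. Arora, A. Cotter, and N. Srebro, "Stochastic optimization of PCA with capped MSG," *Proc. NIPS*, 2013.

[14] N. Littlestone and M. K. Warmuth, "The weighted majority algorithm," *Inf. Comput.*, 1994.

[15] S. Dasgupta and A. Gupta, "An elementary proof of a theorem of Johnson and Lindenstrauss," *Random Struct. Algorithms*, 2003.

[16] R. Impagliazzo, V. Kabanets, and A. Wigderson, "New direct-product testers and 2-query PCPs," *SIAM J. Comput.*, 2012.
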